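# When Interpolation Remembers the Level: Calibration and Reversal in Leaky ReLU Quantile Networks on Nearly Orthogonal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-norm interpolants, like overparameterized ridge quantile fits with a small penalty, do not depend on the quantile level. In this article, we show that the interpolant found by training a network can depend on the level in two opposite ways. We study gradient flow without weight decay on a two-layer leaky ReLU network with a linear skip path. There is one network per level, the inputs are nearly orthogonal, and the initialization is small and common to all levels. The flow interpolates the data exactly in finite time. Its predictions at new points are governed by the ratio $\kappa$ of the speed of the hidden layer to that of the skip path.

Under moment, continuity and uniqueness conditions, we determine both extremes. If $\kappa\to\infty$, the predictions converge to the population quantile regression on the skip features. Coverage is then nominal in the limit, and the interpolant is consistent for the conditional quantile when that quantile is linear in these features. If $\kappa\to0$ and the output weights of the two signs start with comparable mass, the predictions at every level other than the median converge to an expectile on the wrong side of the mean. The same mechanism biases least squares training under skewed noise.

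Both regimes occur with $p\gg n\log^2n$ Gaussian features, where the minimum-norm linear interpolant has limiting coverage one half. With unit-norm inputs, no hidden biases, a fixed initialization scale and leak $0.2$, the network trained for the level $0.9$ has limiting coverage of about $0.11$. With standardized inputs and an exponentially small initialization, its limiting coverage is $0.9$.

## 1 Introduction

Quantile regression learns a conditional percentile by minimizing the check loss $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$, and two such percentiles form a prediction interval (Koenker & Bassett, 1978). The level $\tau$ enters only through the loss. When the model can fit every training response, all levels have the same set of minimizers. The fitted percentiles can then differ only if the training procedure selects different interpolants for different levels.

Existing analyses find that it does not. Bai et al. (2021) show that gradient descent on an overparameterized Gaussian linear model with symmetric noise reaches the minimum-norm interpolant, whose coverage is close to one half. Anonymous (2027) shows that a ridge penalty below an explicit boundary gives the same interpolant, and calls the resulting fit loss-blind. That work extends the conclusion to network heads at full-rank local minima, but leaves the implicit regularization of training open.

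There is also a general reason to expect loss-blindness. When mirror descent converges to an interpolant, that interpolant does not depend on the loss (Gunasekar et al., 2018). This covers gradient flow on all commuting parameterizations (Li et al., 2022), and a similar conclusion holds for reweighted losses in the kernel regime (Zhai et al., 2023). These results do not decide whether a network trained to zero loss outside those regimes can estimate a quantile.

We study the network
$$f_\theta(z,x)=z^\top\beta+\sum_{j=1}^m a_j\,\sigma(w_j^\top x),\qquad \sigma(u)=\max(u,\nu u),\quad 0<\nu\le1. \tag{1}$$
The skip features $z\in\mathbb R^k$ are low-dimensional, and $z=1$ gives an ordinary two-layer network with an output bias. The inputs $x\in\mathbb R^p$ have norm about $r$ and are nearly orthogonal across the $n$ observations. All parameters are trained together by gradient flow, with no penalty, schedule or early stopping. The outcome depends on the speed ratio $\kappa$, which equals $r/\sqrt n$ when all parameters have the same learning rate.

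We obtain three results. First, from a small initialization the flow reaches an exact interpolant in finite time, with bounds that do not depend on the width. The main step bounds the length of the subgradient path uniformly in $n$ and $\kappa$, although the loss is neither smooth nor convex in the parameters.

Second, when $\kappa\to\infty$, the interpolant has asymptotically the pinball risk and coverage of the best quantile regression on $z$. An interval formed from two such networks has zero width at every training point and nominal limiting coverage at a new point. To our knowledge, this is the first proof that gradient training on the check loss, run to zero loss from a level-independent initialization, can estimate a conditional quantile of any level consistently.

Third, when $\kappa\to0$, $\nu<1$ and neither sign dominates the initial output weights, the limit retains only the sign of $\tau-1/2$, and reverses it. Every level above one half yields the expectile regression of level $\nu^2/(1+\nu^2)$. Every level below one half yields that of level $1/(1+\nu^2)$. In location–scale models, the fitted 90th percentile therefore lies below the fitted 10th percentile at almost all new points.

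Our proofs build on several known ideas. The balance between incoming and outgoing weights is due to Du et al. (2018), and the alignment of neurons under small initialization to Maennel et al. (2018). The closest dynamical analysis is that of Boursier et al. (2022), who treat ReLU networks with squared loss, orthogonal inputs and no output bias. There the neurons of the two signs grow at different times, and the flow ends at a minimum-norm interpolant. Here the first group completes the fit before the second can grow. Frei et al. (2023) prove a low-rank bias for leaky ReLU classifiers on nearly orthogonal inputs.

Two other lines of work are related. Vardi & Shamir (2021) show that the implicit bias of a ReLU neuron cannot in general be expressed by a penalty. Studies of benign overfitting describe what minimum-norm and maximum-margin rules estimate (Bartlett et al., 2020; Muthukumar et al., 2021; Shamir, 2022). We identify the statistical target of a trained interpolant and its dependence on the loss.

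Section 2 gives the deterministic results. Sections 3 and 4 treat calibration and reversal, Section 5 specializes them to Gaussian features, and Section 6 discusses their scope. Appendix A contains the proofs.

## 2 Exact interpolation: the flow, its end point, and the skip path

We write $|\cdot|$ for the Euclidean norm and $u^\pm=\max(\pm u,0)$. Vectors in $\mathbb R^n$ carry the empirical inner product $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$ and the norms $\|u\|_q=(n^{-1}\sum_i|u_i|^q)^{1/q}$, with $\|u\|=\|u\|_2$. The matrices $Z$ and $X$ have rows $z_i^\top$ and $x_i^\top$, and $n\ge3$. Put
$$L(\theta)=\frac1n\sum_i\rho_\tau\{y_i-f_\theta(z_i,x_i)\},\qquad L_{\rm lin}(\beta)=\frac1n\sum_i\rho_\tau(y_i-z_i^\top\beta),\qquad L_0=\min_\beta L_{\rm lin}(\beta).$$

A *flow* is a locally absolutely continuous curve that satisfies, at almost every time,
$$\dot\beta=\frac\eta n\sum_ig_iz_i,\qquad \dot a_j=\frac1n\sum_ig_i\,\sigma(w_j^\top x_i),\qquad \dot w_j=\frac{a_j}n\sum_ig_is_{ji}x_i, \tag{2}$$
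for measurable choices $g_i\in\partial\rho_\tau\{y_i-f_\theta(z_i,x_i)\}$ and $s_{ji}\in\partial\sigma(w_j^\top x_i)$. The constant $\eta>0$ is the relative learning rate of the skip path, and $\eta=1$ gives plain gradient flow. Flows need not be unique, and our results hold for all of them.

We use the following conditions, with constants $B\ge1$, $r>0$ and $0<\varepsilon\le1/2$.

- **(C1)** $\|y\|_4\le B$, $\ n^{-1}\sum_i|z_i|^4\le B^4$, $\ \|Z\beta\|_1\ge|\beta|/B$ for all $\beta$, and $L_0\ge1/B$.
- **(C2)** $\|XX^\top/r^2-I_n\|_{\rm op}\le\varepsilon$.
- **(C3)** $\beta(0)=0$ and, for every $j$, $\ a_j(0)\ne0$, $\ |w_j(0)|\le|a_j(0)|$ and $|Xw_j(0)|\le\varepsilon r|a_j(0)|$.

The last part of (C1) says that the skip path cannot interpolate by itself. The last part of (C3) is typical of initial weights chosen independently of high-dimensional inputs.

**Proposition 1.** *Under (C2) and (C3), a flow exists for all time.*

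Define the normalized input scale, the speed ratio and the initial mass by
$$\bar r=\frac r{\sqrt n},\qquad \kappa=\frac{\bar r}\eta,\qquad M_0=\bar r\sum_ja_j(0)^2.$$

**Theorem 1.** *There are constants $c,C>0$, depending only on $(B,\tau,\nu)$, with the following property. Assume (C1)–(C3) and, for some $\delta>0$,*
$$\varepsilon\log n\le c,\qquad \delta\log^2n\le c,\qquad M_0\le\delta e^{-\kappa/\delta}. \tag{3}$$
*Then every flow stops in finite time at a parameter $\widehat\theta$ with $f_{\widehat\theta}(z_i,x_i)=y_i$ for all $i$. Moreover,*
$$|\widehat\beta|\le C,\qquad \bar r\sum_j|\widehat a_j|\,|\widehat w_j|\le C.$$

The last condition in (3) gives the skip path time to fit the data before the hidden layer has grown. It is mild for small $\kappa$, and it requires an exponentially small initialization for large $\kappa$.

**Theorem 2.** *Under the conditions of Theorem 1, if $\kappa\ge2$, then*
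$$L_{\rm lin}(\widehat\beta)\le L_0+C\Big(\delta+\frac{\log\kappa}\kappa\Big).$$

At the end of training all residuals vanish, and the loss places no constraint on $\widehat\beta$. Theorem 2 shows that $\widehat\beta$ is nevertheless an approximate linear quantile regression. The skip path finds this solution while the hidden layer is negligible, and the hidden layer then absorbs the residuals too quickly for the skip path to respond. The dimension $k$ enters only through $B$, so the theorem also applies when $z$ is, for example, a spline basis.

## 3 Calibration when memorization is fast

Let $(z_i,x_i,y_i)$ be independent copies of $(z,x,Y)$. Write $\mathbb E_*$, $\mathbb P_*$ and $\|\cdot\|_*$ for expectation, probability and the $L^2$ norm over a new observation, given the training sample. Put $\mathcal R(f)=\mathbb E_*\rho_\tau\{Y-f(z,x)\}$ and $\widehat f=f_{\widehat\theta}$. We assume the following as $n\to\infty$.

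- **(R1)** The law of $(z,Y)$ is fixed and has finite fourth moments. The first coordinate of $z$ equals one, $\mathbb E zz^\top$ is nonsingular, and $Y$ has a continuous conditional distribution given $z$. The function $\beta\mapsto\mathcal R(z^\top\beta)$ has a unique minimizer $\beta_\tau$.
- **(R2)** The quantities $p,m,r,\eta,\varepsilon,\delta$ and $a_j(0)$ are deterministic and may depend on $n$. Conditions (C2) and (C3) hold with probability tending to one, and
$$\|\mathbb Exx^\top\|_{\rm op}\le\varepsilon^2\bar r^2,\qquad \varepsilon\log n\to0,\qquad \delta\log^2n\to0,\qquad M_0\le\delta e^{-\kappa/\delta}.$$

The dependence between $x$ and $(z,Y)$ is unrestricted. All limits below are uniform over the choice of flow.

**Theorem 3.** *Assume (R1), (R2) and $\kappa\to\infty$. With probability tending to one, $\widehat f$ interpolates the training data, and*
$$\mathcal R(\widehat f)\le\mathcal R(z^\top\beta_\tau)+O_{\mathbb P}\Big(n^{-1/2}+\varepsilon+\delta+\frac{\log\kappa}\kappa\Big).$$
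*In probability, $\|\widehat f-z^\top\beta_\tau\|_*\to0$ and $\mathbb P_*(Y\le\widehat f)\to\tau$. If $z^\top\beta_\tau$ is a conditional $\tau$-quantile of $Y$ given $(z,x)$, then also, in probability,*
$$\mathbb E_*\big|\mathbb P_*(Y\le\widehat f\mid z,x)-\tau\big|\to0.$$

Theorem 3 is a benign overfitting result for quantiles, and it allows heteroskedastic and asymmetric noise. The set of interpolating parameters and the initialization are the same at all levels, whereas the limits differ. Hence no level-independent rule for choosing an interpolant describes the end point of the flow, even approximately and even if the rule depends on the data and the initialization.

## 4 Reversal when memorization is slow

For $\omega\in(0,1)$, let $\beta^{\rm e}_\omega$ be the expectile regression coefficient of Newey & Powell (1987). It minimizes
$$\mathbb E\big[\omega\{(Y-z^\top\beta)^+\}^2+(1-\omega)\{(Y-z^\top\beta)^-\}^2\big],$$
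and $\omega=1/2$ gives least squares. Put
$$\omega_{\rm lo}=\frac{\nu^2}{1+\nu^2},\qquad \omega_{\rm hi}=\frac1{1+\nu^2}.$$
We add one condition.

- **(R3)** The neurons with $a_j(0)>0$ and those with $a_j(0)<0$ each carry at least one quarter of $\sum_ja_j(0)^2$.

**Theorem 4.** *Assume (R1)–(R3), $\kappa\to0$ and $\tau\neq1/2$. Let $\omega=\omega_{\rm lo}$ if $\tau>1/2$ and $\omega=\omega_{\rm hi}$ if $\tau<1/2$. With probability tending to one, $\widehat f$ interpolates the training data. For a constant $c>0$,*
$$\|\widehat f-z^\top\beta^{\rm e}_\omega\|_*=O_{\mathbb P}\big(n^{-1/2}+\varepsilon+\kappa+M_0^{\,c}\big).$$

For the linear activation $\nu=1$, both expectile levels equal one half and the limit is loss-blind. For $\nu<1$, the first-order condition for the intercept gives
$$\mathbb E\,z^\top\beta^{\rm e}_{\omega_{\rm lo}}<\mathbb EY<\mathbb E\,z^\top\beta^{\rm e}_{\omega_{\rm hi}}.$$
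Thus networks trained for upper quantiles predict below the mean on average, and networks trained for lower quantiles predict above it.

The reversal is pointwise in location–scale models. Suppose that $Y=z^\top\beta_1+(z^\top\beta_2)U$, with $z^\top\beta_2>0$ and $U$ independent of $z$. Then $\beta^{\rm e}_\omega=\beta_1+u_\omega\beta_2$, where $u_\omega$ is the $\omega$-expectile of $U$, and the two limits are in the wrong order for almost every $z$.

The proof identifies two mechanisms. While the hidden layer is small, a fraction $1-\tau$ of the observations pull upward with force $\tau$, and the others pull downward with force $1-\tau$. Positive and negative neurons then grow exponentially at rates $N_+$ and $N_-$ that satisfy, in the limit,
$$N_+^2-N_-^2=\tau(1-\tau)(1-\nu^2)(2\tau-1).$$
For $\tau>1/2$ and $\nu<1$, the positive neurons therefore do essentially all of the memorization.

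A positive neuron needs $\nu^{-2}$ times as much accumulated force to fit a negative residual as to fit a positive one. A fast skip path keeps the total force near zero. Hence the final residuals of the skip path balance with weights $1$ and $\nu^{-2}$, which is the estimating equation of the lower expectile.

Neither mechanism requires the kink of the check loss.

**Theorem 5.** *Replace $\rho_\tau(u)$ by $u^2/2$. Assume (R1)–(R3) and $\kappa\to0$, put $U=Y-z^\top\beta^{\rm e}_{1/2}$, and suppose that $\mathbb E(U|U|)\ne0$. With probability tending to one, every flow converges to an interpolant $\widehat f$. The bound in Theorem 4 holds with $\omega=\omega_{\rm lo}$ if $\mathbb E(U|U|)>0$, and with $\omega=\omega_{\rm hi}$ otherwise.*

Thus, for $\nu<1$, least squares training is inconsistent under such skewed noise, even when the conditional mean is linear in $z$.

## 5 Both regimes under Gaussian random features

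Consider the model of Anonymous (2027, Theorem 5). Let $\xi\sim N(0,I_p/p)$ and $Y=\mu_0+\xi^\top\theta_*+\epsilon$, where $\epsilon$ is independent centered Gaussian noise. Hold $\mu_0$ and the response standard deviation $\varsigma>0$ fixed. When $n/p\to0$, the minimum-norm linear interpolant with an unpenalized intercept has limiting coverage one half.

Take $z=1$, $\nu<1$ and an even width $m\le e^n$. Initialize $\beta$ at zero, half of the $a_j$ at $\alpha/\sqrt m$ and the other half at $-\alpha/\sqrt m$. Choose the $w_j(0)$ independently of the data, with norm at most $\alpha/\sqrt m$. Let $c_\nu>0$ solve
$$\nu^2c=(1-\nu^2)\{\phi(c)-c\,\Phi(-c)\}, \tag{4}$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function.

**Corollary 1.** *Assume $p/(n\log^2n)\to\infty$. In each case below, the network interpolates with probability tending to one, and the limits hold in probability.*

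*(i) Let $x=\xi$, $\eta=1$, and let $\alpha>0$ be fixed. Then the coverage $\mathbb P_*(Y\le\widehat f)$ converges to $\Phi(-c_\nu)$ for every $\tau>1/2$, and to $\Phi(c_\nu)$ for every $\tau<1/2$.*

*(ii) Let $x=(1,\sqrt p\,\xi)$, $\eta=1$ and $0<\alpha\le\exp(-\sqrt{p/n}\,\log^3n)$. Then the coverage converges to $\tau$ for every $\tau\in(0,1)$.*

*(iii) Let $x=(1,\sqrt p\,\xi)$, $\eta=\sqrt{p/n}\,\log^3n$ and $0<\alpha^2\le1/(3\eta)$. Then the limits in (i) hold.*

Equation (4) gives $c_\nu\approx1.24$ for $\nu=0.2$ and $c_\nu\approx3.06$ for $\nu=0.01$. In case (i), the network trained for the level $0.9$ thus has limiting coverage of about $0.11$ and $0.001$, respectively. Case (ii) standardizes the same covariates and adds hidden biases. Case (iii) shows that reversal can also occur with hidden biases when the skip path has a larger learning rate.

## 6 Discussion

Zero training loss does not by itself erase the quantile level. On the same Gaussian data, an exact interpolant at the level $0.9$ can have limiting coverage $0.9$, one half, or nearly zero, depending on how it is obtained. Input scaling, initialization and relative learning rates can therefore determine which statistical functional a trained network estimates. Since the training loss is zero in all three cases, it cannot distinguish them, which is a further reason to calibrate on held-out data (Romano et al., 2019).

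The results are restricted in several ways.

- **Architecture.** The skip path learns the signal, and the hidden layer only memorizes. The leak must be positive. Condition (R2) permits hidden biases only when $r^2\ge n/\varepsilon^2$.
- **Training.** We treat the continuous-time flow (2), with a separate network for each level and no weight decay. The collapse that Anonymous (2027) observes with a shared trunk and weight decay is outside this setting.
- **Regimes.** Calibration requires an initialization that is exponentially small in $\kappa$. We do not determine the limit for fixed $\kappa\in(0,\infty)$, or for the median when $\kappa\to0$.

We report no experiments. The numerical values in Section 5 are solutions of (4).

## A Proofs

An absolutely continuous function has derivative zero almost everywhere on its zero set. Consequently, the chain rule for $\sigma$ and $\rho_\tau$ holds along a curve at almost every time, with any choice of subgradients. All differential relations below hold almost everywhere. The symbol $\circ$ denotes the coordinatewise product, and the constants $c,C$ may change from line to line.

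### A.1 Proof of Proposition 1

We first record a conservation law. Let $P$ project onto the row space of $X$. Because $s_{ji}x_i^\top w_j=\sigma(x_i^\top w_j)$, both $a_j^2-|w_j|^2$ and $a_j^2-|Pw_j|^2$ are constant along a flow. Conditions (C2) and (C3) give $|Pw_j(0)|^2\le\varepsilon^2a_j(0)^2/(1-\varepsilon)\le a_j(0)^2/2$. Hence, at all times,
$$|w_j|\le|a_j|,\qquad a_j^2\ge a_j(0)^2/2. \tag{5}$$

Mollify $\sigma$ and $\rho_\tau$ at scale $1/l$, and let $\theta^l$ be the resulting smooth flow. Measure velocities by $|\dot\theta|_\eta^2=|\dot\beta|^2/\eta+|\dot a|^2+\sum_j|\dot w_j|^2$. The integral of $|\dot\theta^l|^2_\eta$ equals the decrease of the mollified loss, so these flows are global and equi-Lipschitz on compact intervals.

Along a subsequence, $\theta^l\to\theta$ locally uniformly, while $g^l$ and $\gamma^l_j=s^l_j\circ g^l$ converge weakly to limits $g$ and $\gamma_j$. Each $g_i$ is a subgradient of $\rho_\tau$ at the limiting residual, and $\gamma_{ji}=\sigma'(w_j^\top x_i)g_i$ wherever $w_j^\top x_i\ne0$. The limit satisfies (2) with $\gamma_{ji}$ in place of $g_is_{ji}$. These facts give (5) and, by the chain rule, $\dot L=-|\dot\theta|_\eta^2$.

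The $L^2$ norms of the velocities therefore converge on compact intervals, and $\dot\theta^l\to\dot\theta$ strongly. Since $X^\top$ is injective and $a_j$ stays away from zero, $\gamma_j^l\to\gamma_j$ strongly as well. Each $g_i^l$ lies between $\gamma^l_{ji}$ and $\gamma^l_{ji}/\nu$, and this property passes to the limit. Thus $\gamma_{ji}=s_{ji}g_i$ for some $s_{ji}\in\partial\sigma(w_j^\top x_i)$. This completes the proof.

### A.2 The normalized flow

Until the end of the proof of Theorem 2, we assume (C1)–(C3) and (3), and constants depend only on $(B,\tau,\nu)$.

By (5), the sign $\iota_j$ of $a_j$ is constant. Use $\bar rt$ as the time variable, and put
$$A_j=\sqrt{\bar r}\,|a_j|,\qquad u_j=Xw_j/\sqrt{\bar r},\qquad M=\sum_jA_j^2,\qquad Z^*=Z^\top/n,\qquad K=XX^\top/r^2.$$
The output of the hidden layer on the sample is $b=\sum_j\iota_jA_j\sigma(u_j)$, and the residual is $e=y-Z\beta-b$. Equations (2) become
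$$\kappa\dot\beta=Z^*g,\qquad \dot A_j=\iota_j\langle g,\sigma(u_j)\rangle,\qquad \dot u_j=\iota_jA_j(s_j\circ g+E_j), \tag{6}$$
where $E_j=(K-I)(s_j\circ g)$ satisfies $\|E_j\|\le\varepsilon\|g\|$.

By (5) and (C2), $\|u_j\|^2\le(1+\varepsilon)A_j^2$. Also,
$$-\dot L=\kappa|\dot\beta|^2+\sum_j\dot A_j^2+\sum_jA_j^2\langle s_j\circ g,K(s_j\circ g)\rangle.$$
It follows that
$$\|b\|\le2M,\qquad \dot M=2\langle g,b\rangle,\qquad |\dot M|\le4M\|g\|,\qquad -\dot L\ge\frac{\nu^2}2M\|g\|^2. \tag{7}$$

The check loss satisfies $L=\langle g,e\rangle$, $\ c\|e\|_1\le L\le\|e\|_1$ and $|g_i|\le1$. Since $L\le L(0)\le C$, condition (C1) gives $|\beta|\le B\|y-e-b\|_1\le C(1+M)$, and then $\|e\|\le C(1+M)$. Therefore
$$|L-L_{\rm lin}(\beta)|\le2M,\qquad |\beta|\le C(1+M),\qquad \|g\|\ge\frac{cL}{1+M}. \tag{8}$$

### A.3 Escape from the small initialization

Put $\Delta=L_0-L$. This function is nondecreasing, and $\Delta\le2M$ by (8). For $d\in[3\delta,L_0/2]$, let $t_d$ be the first time at which $\Delta=d$. Write $t_-=t_{3\delta}$ and $t_+=t_{L_0/2}$.

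**Lemma 1.** *The time $t_+$ is finite, and the following bounds hold.*

*(a) For every $t>0$, $\ L(t)\le L_0+2\sup_{[0,t]}M+C\kappa/t$.*

*(b) $M\le Cd$ on $[0,t_d]$.*

*(c) $t_+-t_d\le C\log(2+1/d)$ and $\int_{t_-}^{t_+}\sqrt M\,dt\le C$.*

*Proof.* Before $t_+$ we have $L\ge L_0/2$, and hence $\|g\|\ge c/(1+M)$. By (7),
$$|\dot M|\le C(-\dot L)/\|g\|\le C(1+M)(-\dot L).$$
Integration gives $M\le C$, and then $\|g\|\ge c$. Thus, before $t_+$,
$$|\dot M|\le C\dot\Delta,\qquad \dot\Delta\ge cM. \tag{9}$$
Since $M\ge M_0/2$ by (5), the time $t_+$ is finite.

Let $\beta^\circ$ minimize $L_{\rm lin}$, so that $|\beta^\circ|\le C$ by (C1). Convexity of the loss gives
$$\frac\kappa2\frac d{dt}|\beta-\beta^\circ|^2=\langle g,(y-Z\beta^\circ-b)-e\rangle\le L_0+2M-L.$$
Integrating and using the monotonicity of $L$ proves (a).

Put $t_0=\kappa/(4\delta)$. On $[0,t_0]$, (3) and (7) give $M\le M_0e^{4t}\le\delta$. Together with (a), this gives $-C\delta\le\Delta(t_0)\le2\delta$, and in particular $t_0<t_-$. By (9), $M\le C(\delta+\Delta^+)$ on $[t_0,t_+]$, which proves (b).

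On $[t_-,t_+]$ we now have $M\le C\Delta$ and $\dot\Delta\ge c\Delta$. The first bound in (c) follows by integration. The second follows from $\sqrt M\le C\dot\Delta/\sqrt\Delta$. This completes the proof.

### A.4 The length of the flow

**Lemma 2.** *The first time $T$ at which $L=0$ is finite, $\int_{t_+}^T\|g\|\,dt\le C$, and $M+|\beta|\le C$ on $[0,T]$.*

*Proof.* We work on $[t_+,T)$, where $M\ge\Delta/2\ge c$. Let $\pi$ be the fraction of nonzero residuals. Then
$$\|g\|^2\ge c\pi\ge c/n. \tag{10}$$
By (7), $-\dot L\ge c/n$, and $T$ is finite. Put $\ell(t)=\int_{t_+}^t\|g\|$ and $\chi=1+\log(L_0/L)$. Both are nondecreasing.

*Step 1: logarithmic bounds.* By (7) and (8),
$$\dot\ell\le\frac{C(-\dot L)}{M\|g\|}\le\frac{C(-\dot L)}L, \tag{11}$$
so that $\ell\le C\chi$. With $\beta_+=\beta(t_+)$,
$$\frac d{dt}\big(M+\kappa|\beta-\beta_+|^2\big)=2\langle g,y-Z\beta_+\rangle-2L\le C\|g\|.$$
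Together with (8), this gives
$$M+|\beta|\le C(1+\ell)\le C\chi. \tag{12}$$
Also, $-\dot L\ge cL^2/M\ge cL^2/\chi$, and hence $t-t_+\le C\chi/L$.

*Step 2: the energy of one observation.* Put
$$R_i=\Big(\sum_ju_{ji}^2\Big)^{1/2},\qquad \zeta_i=\Big(\sum_jA_j^2E_{ji}^2\Big)^{1/2}.$$
Then $|b_i|\le\sqrt MR_i$, $\ \|R\|^2\le2M$ and $\|\zeta\|\le\varepsilon\sqrt M\|g\|$. Equation (6) gives
$$R_i\dot R_i\le g_ib_i+R_i\zeta_i. \tag{13}$$
Define $J_i(t)=R_i(t_-)+\int_{t_-}^t\zeta_i$. Lemma 1 and (12) give, for $t\ge t_+$,
$$\|J(t)\|\le C(\sqrt\delta+\varepsilon)\{1+\ell(t)\}^{3/2}. \tag{14}$$

On $[t_-,t_+]$, (13) gives $\dot R_i\le\sqrt M+\zeta_i$. By Lemma 1(c), $R_i(t_+)\le C_0+J_i(t_+)$ for a constant $C_0>0$. After $t_+$ we instead use
$$g_ib_i=g_i(y_i-z_i^\top\beta)-\rho_\tau(e_i)\le|y_i-z_i^\top\beta|.$$
Let $S_i=(C_0^2+2\int_{t_+}^t|y_i-z_i^\top\beta|)^{1/2}$. Whenever $R_i>S_i+J_i$, inequality (13) implies $\dot R_i\le\dot S_i+\dot J_i$. Hence $R_i\le S_i+J_i$ throughout.

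Put $q_i=1+|y_i|+|z_i|$, so that $\|q\|_4\le C$. Step 1 gives $S_i\le C\chi\sqrt{q_i/L}$, and therefore
$$|e_i|\le C\chi q_i+C\chi^{3/2}\sqrt{q_i/L}+\sqrt M\,J_i.$$

*Step 3: removal of the logarithm.* Apply Hölder's inequality on the support of $e$, using $\|\sqrt q\|_8\le C$:
$$L\le\|e\|_1\le C\chi\pi^{3/4}+C\chi^{3/2}L^{-1/2}\pi^{7/8}+\sqrt M\,\|J\|\,\pi^{1/2}.$$
One of the three terms is at least $L/3$. Since $\chi/L\ge c$, (10) then gives
$$\frac1{\|g\|}\le C\min\Big\{\sqrt n,\ \Big(\frac\chi L\Big)^{6/7}+\frac{\sqrt M\,\|J\|}L\Big\}.$$
Insert this in the first inequality of (11) and integrate with respect to $L$. Use the first entry of the minimum when $L\le n^{-1/2}$ and the second otherwise. The function $(\chi/L)^{6/7}$ is integrable at zero, so (14) yields
$$\ell(t)\le C_1+C_1(\sqrt\delta+\varepsilon)\{1+\ell(t)\}^{3/2}\log n.$$
If the constant in (3) is small enough, the value $\ell=C_1+1$ violates this inequality. Since $\ell$ is continuous and starts at zero, it stays below that value. The remaining bound follows from (12), Lemma 1(b) and (8). This completes the proof.

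### A.5 Proofs of Theorems 1–3

*Proof of Theorem 1.* The loss is zero from time $T$ onward, and $\dot L=-|\dot\theta|_\eta^2$ in the original time. Hence the flow is constant after $T$. Lemma 2 and (5) give $|\widehat\beta|\le C$ and $\bar r\sum_j|\widehat a_j||\widehat w_j|\le M(T)\le C$. This completes the proof.

*Proof of Theorem 2.* If $1/\kappa>L_0/2$, then $\kappa\le2B$, and the claim follows from $L_{\rm lin}(\widehat\beta)\le C$. Otherwise take $d=\max(3\delta,1/\kappa)$. By (8) and Lemma 1(b), $L_{\rm lin}\{\beta(t_d)\}\le L_0+Cd$. By (6), Lemma 1(c) and Lemma 2,
$$|\widehat\beta-\beta(t_d)|\le\frac B\kappa\int_{t_d}^T\|g\|\,dt\le\frac{C\log\kappa}\kappa.$$
The function $L_{\rm lin}$ is $B$-Lipschitz. This completes the proof.

*Proof of Theorem 3.* Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) show that $L_{\rm lin}(\beta)$ and $\|Z\beta\|_1$ differ from their means by $O_{\mathbb P}(n^{-1/2})$, uniformly on bounded sets.

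By (R1), the first three parts of (C1) thus hold with probability tending to one for a fixed $B$. The minimizers of $L_{\rm lin}$ are then bounded, and $L_0\to\mathcal R(z^\top\beta_\tau)>0$. After enlarging $B$, Theorem 1 applies with probability tending to one. On this event, (R2) and Minkowski's inequality give
$$\|\widehat f-z^\top\widehat\beta\|_*\le\varepsilon\bar r\sum_j|\widehat a_j||\widehat w_j|\le C\varepsilon. \tag{15}$$
These statements do not use $\kappa\to\infty$.

Theorem 2, the uniform deviation bound and (15) give the risk bound. They also give $\mathcal R(z^\top\widehat\beta)\to\mathcal R(z^\top\beta_\tau)$. Hence $\widehat\beta\to\beta_\tau$ by uniqueness, and $\|\widehat f-z^\top\beta_\tau\|_*\to0$.

The variable $Y-z^\top\beta_\tau$ has a fixed continuous law, and optimality of the intercept gives $\mathbb P(Y\le z^\top\beta_\tau)=\tau$. Both coverage errors are at most
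$$\mathbb P_*\big(|Y-z^\top\beta_\tau|\le|\widehat f-z^\top\beta_\tau|\big),$$
which tends to zero in probability. This completes the proof.

### A.6 Proof of Theorem 4

The map $(y,\tau,\beta,a)\mapsto(-y,1-\tau,-\beta,-a)$ preserves flows, so we may assume $\tau>1/2$. We work on events of probability tending to one on which Lemmas 1 and 2 and (15) hold. Constants may now depend on the law of $(z,Y)$.

*Step 1: coordinates that record accumulated force.* Define
$$\Psi(u)=u^+-u^-/\nu,\qquad h_+(v)=v^+-\nu^2v^-,\qquad h_-(v)=\nu^2v^+-v^-.$$
Put $v_j=\iota_j\Psi(u_j)/A_j$ and $\mathcal N_\pm(v)=\langle v,h_\pm(v)\rangle^{1/2}$. Then $\iota_j\sigma(u_j)=A_jh_{\iota_j}(v_j)$ and $\mathcal N_{\iota_j}(v_j)^2=\|u_j\|^2/A_j^2\le1+\varepsilon$.

The derivative of $\Psi(u_{ji})$ equals $\dot u_{ji}/s_{ji}$, including on the set where $u_{ji}=0$, since both vanish there. Hence
$$b=\sum_jA_j^2h_{\iota_j}(v_j),\qquad \frac{\dot A_j}{A_j}=\langle g,h_{\iota_j}(v_j)\rangle,\qquad \dot v_j=g-\langle g,h_{\iota_j}(v_j)\rangle v_j+E_j', \tag{16}$$
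where $\|E'_j\|\le\varepsilon\|g\|/\nu$ and, by (C3), $\|v_j(0)\|\le\varepsilon/\nu$.

Let $M_\pm$ be the sum of $A_j^2$ over the neurons of each sign. If $\nu=1$, then $h_+=h_-$, and we count every neuron as positive.

Write $h=h_+$ and $G_g(v)=g-\langle g,h(v)\rangle v$. Let $\bar v$ solve $\dot{\bar v}=G_g(\bar v)$ with $\bar v(0)=0$, and put $\lambda=\langle g,h(\bar v)\rangle$. The derivative of $\mathcal N_+(\bar v)^2$ is $2\lambda\{1-\mathcal N_+(\bar v)^2\}$, so $\mathcal N_+(\bar v)\le1$. Thus $\bar v$ and all $v_j$ stay in the ball of radius $2/\nu$. On this ball, $G_g$ is $C\|g\|$-Lipschitz, and $\|G_g(v)-G_{g'}(v)\|\le C\|g-g'\|$.

*Step 2: the subgradient before the escape.* Put $g_i^*=\tau-\mathbf 1(y_i<z_i^\top\beta_\tau)$. We claim that for each $\vartheta>0$ there is a fixed $d>0$ such that, with probability tending to one,
$$\|g-g^*\|\le\vartheta\qquad\text{on }[\sqrt\kappa,t_d]. \tag{17}$$

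On this interval, Lemma 1 and (8) give $\|b\|\le Cd$ and $L_{\rm lin}(\beta)\le L_0+Cd+C\sqrt\kappa$. Fix $\vartheta'>0$. For small $d$, uniform convergence and uniqueness of $\beta_\tau$ then give $\|Z(\beta-\beta_\tau)+b\|\le\vartheta'^2$.

We can have $g_i\ne g_i^*$ only if $|y_i-z_i^\top\beta_\tau|\le|z_i^\top(\beta-\beta_\tau)+b_i|$. The fraction of such indices is at most
$$\vartheta'^2+\mathbb P(|Y-z^\top\beta_\tau|\le\vartheta')+o_{\mathbb P}(1).$$
Taking $\vartheta'$ small proves (17).

Let $N_\pm=\mathcal N_\pm(g^*)$. The fraction of positive coordinates of $g^*$ tends to $1-\tau$, so
$$N_+^2\to\tau(1-\tau)\{\tau+\nu^2(1-\tau)\},\qquad N_-^2\to\tau(1-\tau)\{\nu^2\tau+1-\tau\}.$$
Hence $N_+\ge c$ and, if $\nu<1$, $N_+-N_-\ge c$.

*Step 3: a local contraction.* Put $v^*=g^*/N_+$. Let $D_i=1$ if $g_i^*>0$ and $D_i=\nu^2$ otherwise, and write $\langle u,v\rangle_D=\langle u,D\circ v\rangle$. Then $\|v^*\|_D=1$ and $G_{g^*}(v^*)=0$.

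Suppose that $\|g-g^*\|$, $\|v-v^*\|_D$ and $\|v'-v^*\|_D$ are at most $\gamma$. Then $\langle g,h(v)\rangle\ge N_+-C\gamma$. We claim that, for a sufficiently small constant $\gamma$,
$$\langle G_g(v)-G_g(v'),\,v-v'\rangle_D\le-\tfrac12N_+\|v-v'\|_D^2. \tag{18}$$

Let $I$ be the set of indices at which $v_i$, $v_i'$ and $g_i^*$ do not all have the same strict sign. The vector $h(v)-h(v')-D\circ(v-v')$ vanishes outside $I$ and is bounded coordinatewise by $|v_i-v_i'|$. On $I$ we have $|v_i^*|\le|v_i-v_i^*|+|v_i'-v_i^*|$, and hence $\|g\circ\mathbf 1_I\|\le C\gamma$. Therefore
$$\langle g,h(v)-h(v')\rangle=N_+\langle v^*,v-v'\rangle_D+O(\gamma)\|v-v'\|.$$
The left side of (18) equals
$$-\langle g,h(v)\rangle\|v-v'\|_D^2-\langle g,h(v)-h(v')\rangle\langle v',v-v'\rangle_D,$$
which is at most $-(N_+-C\gamma)\|v-v'\|_D^2-N_+\langle v^*,v-v'\rangle_D^2$. This proves (18).

For a negative neuron, the Cauchy–Schwarz inequality gives
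$$\langle g,h_-(v_j)\rangle\le\mathcal N_-(g)\mathcal N_-(v_j)\le(N_-+\gamma)\sqrt{1+\varepsilon}.$$
If $\nu<1$, we reduce $\gamma$ so that, for large $n$, this bound is smaller than $N_+-C\gamma$ by a fixed positive amount.

*Step 4: alignment and dominance.* With the constant subgradient $g^*$, the solution started at zero is $\tanh(N_+t)v^*$. Choose a constant $t^*$ such that $1-\tanh(N_+t^*)\le\gamma/4$. For any fixed $d$, the bound $\Delta\le2M_0e^{4t}$ gives
$$t_d\ge\tfrac14\log\{d/(2M_0)\}\to\infty. \tag{19}$$
By (17) and Grönwall's inequality, on $[0,t^*]$,
$$\|\bar v-\tanh(N_+t)v^*\|\le C(\vartheta+\sqrt\kappa),\qquad \|v_j-\bar v\|\le C\varepsilon$$
for every positive neuron. Here $C$ does not depend on $\vartheta$ or $d$. For small $\vartheta\le\gamma$ and large $n$, these vectors are all within $D$-distance $\gamma/2$ of $v^*$ at time $t^*$.

Let $v$ be $\bar v$ or the vector of a positive neuron. While $t\in[t^*,t_d]$ and $\|v-v^*\|_D\le\gamma$, (18) gives
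$$\frac d{dt}\|v-v^*\|_D\le-\tfrac12N_+\|v-v^*\|_D+C(\vartheta+\varepsilon).$$
Fix $\vartheta$ so small that $v$ cannot leave this ball, and fix $d$ as in (17). Applying (18) to $v_j$ and $\bar v$ gives $\|v_j-\bar v\|\le C\varepsilon$ on $[t^*,t_d]$. On this interval, Step 3 also shows that $\lambda>0$ and, if $\nu<1$, that $\log(M_-/M_+)$ decreases at a rate of at least $c$.

By Lemmas 1 and 2,
$$\int_0^{t^*}\|g\|\,dt+\int_{t_d}^T\|g\|\,dt\le C. \tag{20}$$
On these two intervals, $\log(M_-/M_+)$ thus changes by at most a constant. Grönwall's inequality, (R3) and (19) now give, for every positive neuron,
$$\|v_j(T)-\bar v(T)\|\le C\varepsilon,\qquad M_-(T)\le CM_0^{\,c}. \tag{21}$$

*Step 5: balance of forces.* Put $\psi=Z^*\bar v-\kappa\beta$. Then $\psi(0)=0$ and, by (6), $\dot\psi=-\lambda(\psi+\kappa\beta)$. Since $|\beta|\le C$,
$$|\psi(T)|\le C\kappa\int_0^T|\lambda(t)|\exp\Big(-\int_t^T\lambda\Big)dt\le C\kappa(1+2\Lambda e^\Lambda),\qquad \Lambda=\int_0^T\lambda^-\,dt.$$
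The second inequality uses $|\lambda|=\lambda+2\lambda^-$. We have $\lambda>0$ on $[t^*,t_d]$ and $|\lambda|\le\|g\|$ everywhere, so (20) gives $\Lambda\le C$. Hence $|Z^*\bar v(T)|\le C\kappa$.

*Step 6: the expectile equation.* At time $T$ we have $y-Z\widehat\beta=b$. By (16), (21) and positive homogeneity of $h$,
$$\|y-Z\widehat\beta-h\{M_+(T)\bar v(T)\}\|\le C(\varepsilon+M_0^{\,c}).$$
The inverse $h^{-1}(u)=u^+-u^-/\nu^2$ is Lipschitz, so Step 5 gives
$$|Z^*h^{-1}(y-Z\widehat\beta)|\le C(\varepsilon+\kappa+M_0^{\,c}).$$

The first-order condition for $\beta^{\rm e}_{\omega_{\rm lo}}$ is $\mathbb E\,z\,h^{-1}(Y-z^\top\beta^{\rm e}_{\omega_{\rm lo}})=0$. By the moment assumptions, $|Z^*h^{-1}(y-Z\beta^{\rm e}_{\omega_{\rm lo}})|=O_{\mathbb P}(n^{-1/2})$.

Finally, $h^{-1}$ has slope at least one. By (C1), the map $\beta\mapsto-Z^*h^{-1}(y-Z\beta)$ is therefore strongly monotone with modulus $B^{-2}$. This bounds $|\widehat\beta-\beta^{\rm e}_{\omega_{\rm lo}}|$ by the stated rate, and (15) completes the proof.

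### A.7 Proof of Theorem 5

For the squared loss, $g=e$ and $\|g\|^2=2L\le C$. Proposition 1 and (5)–(7) hold without change. The bound $|\beta|\le C(1+M)$ also holds, and the first part of (8) becomes
$$\big|\sqrt{2L}-\sqrt{2L_{\rm lin}(\beta)}\big|\le2M.$$
Condition (C1) holds with probability tending to one by the law of large numbers.

Before $t_+$ we have $\|g\|\ge c$, which gives (9), $M\le C$ and $|L-L_{\rm lin}(\beta)|\le CM$. The proof of Lemma 1 then applies on $[0,t_+]$ with $M\le M_0e^{Ct}$ and $t_0=c\kappa/\delta$. The factors $2$ and $3$ in that lemma are replaced by constants.

After $t_+$ we have $M\ge c$, and (7) gives $-\dot L\ge cL$. Hence $\int_{t_+}^\infty\|g\|\,dt\le C$, and $M+|\beta|\le C$ by (7). The flow converges to an interpolant, and (15) holds.

In Section A.6, take $T=\infty$ and $g^*=y-Z\beta^{\rm e}_{1/2}$. Then $\|g-g^*\|\le B|\beta-\beta^{\rm e}_{1/2}|+2M$, which gives (17) as before. Moreover, $N_+\ge c$ and
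$$N_+^2-N_-^2\to(1-\nu^2)\,\mathbb E(U|U|).$$
By symmetry, we may assume $\mathbb E(U|U|)>0$. Steps 1 and 3–6 use only these facts and $\|g\|\le C$, with another constant in place of $1/4$ in (19). This completes the proof.

### A.8 Proof of Corollary 1

Condition (R1) holds because $Y\sim N(\mu_0,\varsigma^2)$, and (R3) holds by construction. Take $r=1$ in case (i) and $r=\sqrt p$ in cases (ii) and (iii). Put $\varepsilon=6\sqrt{n/p}$ and $\delta=\log^{-3}n$.

With probability at least $1-2e^{-n/2}$, the singular values of an $n\times p$ standard Gaussian matrix lie in $[\sqrt p-2\sqrt n,\sqrt p+2\sqrt n]$ (Davidson & Szarek, 2001, Theorem II.13). The constant coordinate changes $XX^\top/r^2$ by a matrix of norm $n/p$. Hence (C2) holds with probability tending to one. Also, $\|\mathbb Exx^\top\|_{\rm op}=r^2/p\le\varepsilon^2\bar r^2$.

For a fixed $w$, Gaussian concentration gives $|Xw|\le4r|w|\sqrt{n/p}$ with probability at least $1-e^{-2n}$. A union bound over $m\le e^n$ neurons gives (C3).

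It remains to check the last condition in (R2) and the limit of $\kappa$.

- In case (i), $\kappa=n^{-1/2}\to0$ and $M_0=\alpha^2n^{-1/2}\le\delta e^{-\kappa/\delta}$ for large $n$.
- In case (ii), $\kappa=\sqrt{p/n}\to\infty$ and $M_0\le\kappa e^{-2\kappa/\delta}\le\delta e^{-\kappa/\delta}$.
- In case (iii), $\kappa=\delta\to0$ and $M_0\le\delta/3\le\delta e^{-\kappa/\delta}$.

Theorem 3 gives (ii). For a standard normal $U$, the $\omega_{\rm lo}$-expectile $-c$ solves $\nu^2\,\mathbb E(U+c)^+=\mathbb E(U+c)^-$, which is (4). In cases (i) and (iii), Theorem 4 thus shows that $\widehat f$ converges in $\|\cdot\|_*$ to $\mu_0-\varsigma c_\nu$ for $\tau>1/2$, and to $\mu_0+\varsigma c_\nu$ for $\tau<1/2$. The coverage limits follow from continuity of the law of $Y$. This completes the proof.
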